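# A short proof of the 0.234 bound for the random walk Metropolis on elliptically symmetric unimodal targets

Claude

*Autonomous unpublished manuscript*

Sherlock and Roberts proved that, for unimodal spherically symmetric targets and proposals of concentrated length, the asymptotically optimal acceptance rate of the random walk Metropolis is at most 0.234. Equality holds exactly when the target concentrates on a thin shell, and the result extends to elliptical targets of moderate eccentricity. We give a short, self-contained proof of these results, including the exact and limiting formulae behind them. The limiting acceptance rate is written as the probability of an event $A$ involving one standard Gaussian variable $Z$. At an optimal scaling, $\mathbb E[Z^2\mid A]=3$. A one-line comparison shows that the most probable event with this property is $\{|Z|>1.19\ldots\}$, which gives both the bound and its equality case.

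## 1. Introduction

The **random walk Metropolis** (RWM) algorithm explores a density $\pi$ on $\mathbb R^d$ as follows. From the current state $\mathbf X$ it proposes $\mathbf X^*=\mathbf X+\lambda\mathbf Y$, where $\lambda>0$ and $\mathbf Y$ is independent of $\mathbf X$ with an even density. It moves to $\mathbf X^*$ with probability

$$\alpha(\mathbf X,\mathbf X^*)=\min\{1,\pi(\mathbf X^*)/\pi(\mathbf X)\}$$

and otherwise stays where it is.

A familiar rule is to tune $\lambda$ until about 23.4% of proposals are accepted. For symmetric unimodal targets, the main theorem of Sherlock and Roberts [7, Theorem 4] shows that this figure is an upper bound on the asymptotically optimal rate, and determines when it is attained. Our purpose is to simplify the proof of that theorem and of its elliptical extension [7, Theorem 5].

### 1.1. Existing proofs of the 0.234 bound

Roberts *et al.* [5] obtained the value 0.234 from a diffusion limit for product targets. Sherlock and Roberts [7] work instead with a single step of the chain, in three stages.

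First they derive exact formulae by splitting the possible moves into four regions. Next they let $d\to\infty$, using a theorem on one-dimensional marginals, a lemma on convergence of expectations and, for elliptical targets, a lemma on linear images of isotropic vectors. For the first and last of these, and for densities with flat parts, they refer to Sherlock [6].

The third stage is the bound itself. Write $\Phi$ and $\phi$ for the standard Gaussian distribution function and density. The optimality equation is rewritten in terms of

$$h(v)=-\Phi^{-1}(v)\,\phi(\Phi^{-1}(v)).$$

This function is shown to be concave on $(0,1/2)$ by computing its second derivative. Jensen's inequality is applied, and the result is transformed back into an inequality for a Gaussian tail, which is then solved. Yang *et al.* [9, Theorem 3.13], following Tawn [8], prove the bound for another class of targets by the same steps. We know of no other proof in the literature.

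The first stage already has a short treatment. Fill and Janson [2, Theorem 4.2] compute the overlap of a symmetric unimodal density on the line with its translate, and go on to spherically symmetric targets in their Section 4.4. We use the same calculation. For the second stage we use the classical representation of a uniform direction as a normalised Gaussian vector; see Fang *et al.* [1]. We claim no novelty for either device.

Our contribution is in the third stage. We express optimality as a condition on a second moment, after which the comparison of events used by Neyman and Pearson [4] finishes the proof.

### 1.2. Targets, efficiency and acceptance rate

A target is *elliptically symmetric and unimodal* if, with its centre at the origin,

$$\pi(\mathbf x)=g(|\mathbf T\mathbf x|)$$

for an invertible matrix $\mathbf T$ and a non-increasing function $g$. It is *spherically symmetric* if $\mathbf T$ is the identity. The function $g$ may have jumps and flat parts, may vanish, and may be unbounded near 0.

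The chain is stationary throughout, so $\mathbf X$ has density $\pi$. As in [7], the expected acceptance rate (EAR) and the expected square jump distance (ESJD) are

$$\overline\alpha_d(\lambda)=\mathbb E[\alpha(\mathbf X,\mathbf X+\lambda\mathbf Y)],\qquad S_d^2(\lambda)=\lambda^2\,\mathbb E[|\mathbf T\mathbf Y|^2\alpha(\mathbf X,\mathbf X+\lambda\mathbf Y)].\tag{1}$$

We write $\mathbb E[W;A]$ for $\mathbb E[W\mathbb 1_A]$, and $Z$ always denotes a standard Gaussian variable.

### 1.3. Outline of the argument

Section 2 writes the EAR as the probability of an event. Section 3 finds the limit of that event and states the main result, Theorem 3. Section 4 treats elliptical targets, and Section 5 compares the proof with the earlier one.

Our Theorems 1, 2, 3 and 4 contain Theorems 1, 3, 4 and 5 of [7], respectively. They are proved in full in the Appendix, using only textbook facts about Gaussian vectors and convergence of random variables.

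## 2. Exact results in finite dimension

Let $X_1$ be the first coordinate of $\mathbf X$. Appendix A.1 establishes the next result.

**Theorem 1.** *For a spherically symmetric unimodal target,*

$$\overline\alpha_d(\lambda)=\mathbb P\big(|X_1|>\tfrac12\lambda|\mathbf Y|\big),\qquad S_d^2(\lambda)=\lambda^2\,\mathbb E\big[|\mathbf Y|^2;\,|X_1|>\tfrac12\lambda|\mathbf Y|\big].\tag{2}$$

Conditioning on $\mathbf Y$ replaces the event in (2) by its probability $2F(-\lambda|\mathbf Y|/2)$, where $F$ is the distribution function of $X_1$. This gives the formulae as they appear in [7]. The later steps are simpler if the event is kept.

## 3. Limit results for spherically symmetric targets

Take a spherically symmetric unimodal target and a proposal in each dimension $d$. For positive constants $k_x^{(d)}$ and $k_y^{(d)}$ and a fixed $\mu>0$, put

$$R_d=\frac{|\mathbf X^{(d)}|}{k_x^{(d)}},\qquad V_d=\frac{|\mathbf Y^{(d)}|}{k_y^{(d)}},\qquad \lambda_d=\frac{2\mu\,k_x^{(d)}}{d^{1/2}k_y^{(d)}}.\tag{3}$$

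The superscript $(d)$ is omitted from now on. The proposals in this section need not be spherically symmetric.

### 3.1. Limiting EAR and ESJD

Below, $R$ takes values in $[0,\infty]$, $V$ takes values in $[0,\infty)$, and $R,V,Z$ are independent. The proof is in Appendix A.2.

**Theorem 2.** *Suppose that $R_d\xrightarrow{D}R$ and $V_d\xrightarrow{D}V$, and that at least one of $R$ and $V$ has no point mass at 0. Then*

$$\overline\alpha_d(\lambda_d)\to\mathbb P(R|Z|>\mu V)=2\,\mathbb E[\Phi(-\mu V/R)].\tag{4}$$

*If also $\mathbb E[V_d^2]\to\mathbb E[V^2]<\infty$, as happens when $V_d\to V$ in mean square, then*

$$\frac{d}{4k_x^2}S_d^2(\lambda_d)\to\mu^2\,\mathbb E[V^2;\,R|Z|>\mu V]=2\mu^2\,\mathbb E[V^2\Phi(-\mu V/R)].\tag{5}$$

The main theorem concerns proposals of concentrated length, meaning that

$$V_d\xrightarrow{p}1\quad\text{and}\quad\mathbb E[V_d^2]\to1.\tag{6}$$

This holds under the assumption of [7] that $V_d\to1$ in mean square. The limits (4) and (5) are then

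$$\overline\alpha(\mu)=\mathbb P(A_\mu),\qquad S^2(\mu)=\mu^2\,\mathbb P(A_\mu),\qquad\text{where }A_\mu=\{R|Z|>\mu\}.\tag{7}$$

### 3.2. The asymptotically optimal EAR

Following [7], we optimise the limiting ESJD. If $S^2$ attains its maximum at some $\hat\mu\in(0,\infty)$, then $\overline\alpha(\hat\mu)$ is the **asymptotically optimal acceptance rate**. The corresponding scaling is $\lambda_d$ in (3) with $\mu=\hat\mu$.

To define the constant 0.234, consider

$$\psi(t)=\mathbb E[3-Z^2;\,|Z|>t]=2\int_t^\infty(3-z^2)\phi(z)\,dz\qquad(t\ge0).$$

We have $\psi(0)=2$. The sign of the integrand shows that $\psi$ decreases strictly on $[0,\sqrt3]$ and is negative on $[\sqrt3,\infty)$. Hence $\psi$ has exactly one zero $m$, where it changes from positive to negative, and $m^2<3$. Explicitly, $\psi(t)=4\Phi(-t)-2t\phi(t)$, so these are the constants of [7]:

$$m\approx1.19,\qquad \alpha_*:=\mathbb P(|Z|>m)\approx0.234.$$

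The targets satisfy the **shell condition** if $|\mathbf X|/c_d\xrightarrow{p}1$ for some positive constants $c_d$. The main theorem is proved in Appendix A.3.

**Theorem 3.** *Suppose that (6) holds and that $R_d\xrightarrow{D}R$ with $\mathbb P(R>0)>0$. If $\hat\mu\in(0,\infty)$ is a maximiser of $S^2$, or any other stationary point, then*

$$\overline\alpha(\hat\mu)\le\alpha_*,$$

*with equality if and only if the targets satisfy the shell condition. If $R$ is a constant $r\in(0,\infty)$, then $S^2$ has the unique maximiser $\hat\mu=rm$.*

Unlike [7], we allow $R$ a point mass at 0. For example, the mixture $0.8\,N(\mathbf 0,\mathbf I_d)+0.2\,N(\mathbf 0,d^2\mathbf I_d)$ with $k_x=d^{3/2}$ has $R=1$ with probability $0.2$ and $R=0$ otherwise. By (7) its asymptotically optimal rate is $\alpha_*/5$, in agreement with example target 6 of [7].

## 4. Elliptically symmetric targets

If $\pi(\mathbf x)=g(|\mathbf T\mathbf x|)$, then $\mathbf T\mathbf X$ has density proportional to $g(|\mathbf x|)$, and $\mathbf T\mathbf Y$ has an even density. The two quantities in (1) are exactly those of the spherical problem with target $\mathbf T\mathbf X$ and proposal $\mathbf T\mathbf Y$. Theorem 1 therefore applies to that pair.

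For the limit results, only the length of $\mathbf T\mathbf Y$ remains to be controlled, and this is done in Appendix A.4. Let $\nu_1,\dots,\nu_d$ be the singular values of $\mathbf T=\mathbf T^{(d)}$. These are its eigenvalues when $\mathbf T$ simply rescales the principal axes, as in [7].

**Theorem 4.** *Consider elliptically symmetric unimodal targets with $|\mathbf T\mathbf X|/k_x\xrightarrow{D}R$, and spherically symmetric proposals satisfying (6). Suppose that*

$$\frac{\max_i\nu_i^2}{\sum_i\nu_i^2}\to0.\tag{8}$$

*Put $k_y^*=k_y\,(d^{-1}\sum_i\nu_i^2)^{1/2}$ and $\lambda_d=2\mu k_x/(d^{1/2}k_y^*)$. Then for each $\mu>0$,*

$$\overline\alpha_d(\lambda_d)\to\overline\alpha(\mu)=2\,\mathbb E[\Phi(-\mu/R)],\qquad\frac d{4k_x^2}S_d^2(\lambda_d)\to S^2(\mu)=2\mu^2\,\mathbb E[\Phi(-\mu/R)].$$

*If $\mathbb P(R>0)>0$, the conclusions of Theorem 3 hold, with the shell condition referring to $\mathbf T\mathbf X$.*

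## 5. Discussion

The proof describes the constant without reference to Markov chains:

$$\alpha_*=\max\{\mathbb P(A):\ \mathbb E[Z^2\mid A]=3\}.$$

Every optimally scaled algorithm supplies such an event, namely $\{R|Z|>\hat\mu\}$. The maximum is attained only when the event is a fixed threshold on $|Z|$, so any randomness in the radius lowers the optimal rate.

This also explains the function $h$ in the earlier proof. Since $\mathbb E[Z^2-1;|Z|>t]=2h(\Phi(-t))$, our comparison corresponds to the tangent to $h$ at the single point $\Phi(-m)$. In terms of events, that comparison says only that two factors have the same sign. The quantile substitution, the second derivative, Jensen's inequality and the inversion at the end are all unnecessary. In their place is one identity, (10), which also gives the exact shortfall from $\alpha_*$.

The number 3 is one more than the power of $\mu$ in (7). For an efficiency $\mu^p\,\mathbb P(A_\mu)$ with $p>0$, the same proof works with $1+p$ in place of 3. The choices $p=2/3$ and $p=1/2$ give the constants 0.574 and 0.651 known from Langevin and Hamiltonian algorithms; see Grazzi *et al.* [3, Section 4].

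# Appendix

## A.1. Proof of Theorem 1

Fix a jump $\mathbf y\ne\mathbf 0$. Substituting $\mathbf x=\mathbf u-\mathbf y/2$ gives

$$\mathbb E[\alpha(\mathbf X,\mathbf X+\mathbf y)]=\int\min\{\pi(\mathbf u-\mathbf y/2),\,\pi(\mathbf u+\mathbf y/2)\}\,d\mathbf u.$$

The integrand is even in $\mathbf u$. When $\mathbf u\cdot\mathbf y>0$ it equals $\pi(\mathbf u+\mathbf y/2)$, since $\mathbf u+\mathbf y/2$ is then the farther of the two points from the origin. The integral is therefore

$$2\,\mathbb P(\mathbf X\cdot\mathbf y>|\mathbf y|^2/2)=\mathbb P(|X_1|>|\mathbf y|/2),$$

by spherical symmetry. Conditioning on $\mathbf Y$ in (1) gives (2). □

## A.2. Proof of Theorem 2

Let $Z=Z_1,Z_2,\dots$ be independent standard Gaussians, independent of the targets and proposals. By the strong law of large numbers, $L_d:=(d^{-1}\sum_{i\le d}Z_i^2)^{1/2}\to1$ almost surely. A spherically symmetric vector $\mathbf W$ with a density has a uniform direction independent of its length, so

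$$\mathbf W\overset{D}{=}\frac{|\mathbf W|}{d^{1/2}L_d}\,(Z_1,\dots,Z_d).\tag{9}$$

Taking $\mathbf W=\mathbf X$ turns (2) into

$$\overline\alpha_d(\lambda_d)=\mathbb P(C_d),\qquad\frac d{4k_x^2}S_d^2(\lambda_d)=\mu^2\,\mathbb E[V_d^2;C_d],\qquad C_d=\{R_d|Z|>\mu V_dL_d\}.$$

These expressions depend on $R_d$ and $V_d$ only through their laws. Evaluating their quantile functions at two independent uniform variables, independent of the $Z_i$, we may assume that $R_d\to R$ and $V_d\to V$ almost surely.

Almost surely $Z\ne0$ and $R|Z|\ne\mu V$, because $Z$ has a density and $(R,V)\neq(0,0)$. Hence $\mathbb 1_{C_d}\to\mathbb 1_{\{R|Z|>\mu V\}}$ almost surely, and bounded convergence gives (4).

If $\mathbb E[V_d^2]\to\mathbb E[V^2]<\infty$, Scheffé's lemma gives $\mathbb E|V_d^2-V^2|\to0$. Thus $\mathbb E[V_d^2;C_d]=\mathbb E[V^2;C_d]+o(1)$, and dominated convergence gives (5). The forms involving $\Phi$ follow by conditioning on $(R,V)$. □

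## A.3. Proof of Theorem 3

Substituting $z=\mu u$ in (7),

$$S^2(\mu)=\mu^2\int\mathbb P(R|z|>\mu)\,\phi(z)\,dz=\int\mathbb P(R|u|>1)\,\mu^3\phi(\mu u)\,du.$$

Therefore

$$\frac{d}{d\mu}S^2(\mu)=\int\mathbb P(R|u|>1)\,\mu^2(3-\mu^2u^2)\phi(\mu u)\,du=\mu\,\mathbb E[3-Z^2;A_\mu].$$

The differentiation is valid because, for $0<a\le\mu\le b$, the last integrand is dominated by $b^2(3+b^2u^2)\phi(au)$. If $R=r\in(0,\infty)$, the derivative is $\mu\,\psi(\mu/r)$, so $rm$ is the unique maximiser.

For general $R$, let $A=A_{\hat\mu}$ and $B=\{|Z|>m\}$. Stationarity says that $\mathbb E[Z^2;A]=3\,\mathbb P(A)$, and the definition of $m$ says that $\mathbb E[Z^2;B]=3\,\mathbb P(B)$. Hence

$$(3-m^2)\{\mathbb P(B)-\mathbb P(A)\}=\mathbb E\big[(Z^2-m^2)(\mathbb 1_B-\mathbb 1_A)\big]\ge0,\tag{10}$$

because both factors in the expectation are non-negative on $B$ and non-positive off $B$. Since $m^2<3$, this proves $\overline\alpha(\hat\mu)\le\alpha_*$.

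As $Z^2\ne m^2$ almost surely, equality forces $\mathbb 1_A=\mathbb 1_B$ almost surely. Conditioning on $R$ then gives $\Phi(-\hat\mu/R)=\Phi(-m)$. So $R=\hat\mu/m$ almost surely, and the shell condition holds with $c_d=k_x\hat\mu/m$.

Conversely, suppose that $|\mathbf X|/c_d\xrightarrow{p}1$. By Slutsky's theorem the non-random numbers $c_d/k_x=R_d\,c_d/|\mathbf X|$ converge in distribution to $R$, so $R$ is a constant $r>0$. Stationarity gives $\psi(\hat\mu/r)=0$. Thus $\hat\mu/r=m$ and $\overline\alpha(\hat\mu)=\alpha_*$. □

## A.4. Proof of Theorem 4

We apply Theorems 2 and 3 to the pair $(\mathbf T\mathbf X,\mathbf T\mathbf Y)$. It suffices to check (6) for $V_d^*=|\mathbf T\mathbf Y|/k_y^*$.

Put $w_i=\nu_i^2/\sum_j\nu_j^2$. Diagonalising $\mathbf T^{\mathsf T}\mathbf T$, and using the spherical symmetry of $\mathbf Y$ and then (9), we have

$$(V_d^*)^2\overset{D}{=}\frac d{k_y^2}\sum_i w_iY_i^2\overset{D}{=}\frac{V_d^2}{L_d^2}\sum_i w_iZ_i^2.$$

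Since $d\,\mathbb E[Y_i^2]=\mathbb E[|\mathbf Y|^2]$, the middle expression has mean $\mathbb E[V_d^2]\to1$. In the last expression, the sum has mean 1 and variance $2\sum_iw_i^2\le2\max_iw_i$, which tends to 0 by (8). The sum, $V_d$ and $L_d$ therefore all tend to 1 in probability, and so does $V_d^*$. □
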